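# Model Extraction under Data-Dependent Randomization: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server that sells predictions can try to protect its model by randomizing the labels it returns. Chandrasekaran *et al.* showed that, when all flipping probabilities are bounded away from $1/2$, any $q$-query active learner defeats such a defense after paying for the worst noise level and an extra factor $\ln q$. We allow every instance its own unknown flipping probability in $[0,1/2]$, and pay only for the noise at the learner's own queries. We then determine the optimal extra factor for every binary hypothesis class. It is $\Theta(1)$ if the star number is finite, $\Theta(\ln\ln q)$ if the star number is infinite but the VC dimension is finite, and $\Theta(\ln q)$ otherwise. The attacks apply to every learner and every error function, and their dependence on the confidence is optimal.

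## 1 Introduction

Machine Learning-as-a-Service (MLaaS) providers expose proprietary models through pay-per-query interfaces. In a *model extraction* attack [15], a client uses the interface to build its own copy of the model. A natural countermeasure is to answer some queries incorrectly, and its value depends on how much it raises the attacker's bill.

Chandrasekaran, Chaudhuri, Giacomelli, Jha and Yan [2, Proposition 1] gave a general bound. Suppose that a class can be learned with $q$ noiseless queries and confidence $1-\delta$, and that the server flips each answer with probability at most $\rho<1/2$. Majority voting then gives an attack with confidence $1-2\delta$ and complexity

$$\frac{8}{(1-2\rho)^2}\;q\ln\frac q\delta. \tag{1}$$

This bound is vacuous when the flipping probability approaches $1/2$ on some instances. Those authors single out such *data-dependent* randomization as a promising defense.

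Choosing the number of repetitions adaptively, as Kääriäinen [11] does, lets each query pay for its own noise level. It still costs a factor $\ln(q/\delta)$, and we know of no published reduction for arbitrary learners that does better on general VC classes. We make three contributions.

**Cheaper attacks without a noise margin.** Let $H$ bound $\sum_i(1-2\rho(x_i))^{-2}$, where the $x_i$ are the queries of the noiseless learner and $\rho(x)\le 1/2$ is the flipping probability at $x$. For a class of VC dimension $d$, we give an attack of complexity
$$O\big(H\,(d\ln 2d+\ln\ln q+\ln(1/\delta))\big).$$
For every fixed VC class, this replaces the factor $\ln q$ by $\ln\ln q$.

**Classes with constant overhead.** If the class has star number $\mathfrak s$, then $O(H\ln(2\mathfrak s/\delta))$ queries suffice.

**Matching lower bounds.** The factor $\ln\ln q$ is unavoidable for every class of infinite star number, and $\ln q$ is unavoidable for every class of infinite VC dimension. Hence exactly three growth rates occur.

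*Paper structure.* Section 2 sets up the model, and Section 3 states the results. Section 4 describes the attacks. Sections 5 and 6 cover limitations and earlier work. Proofs are in Appendix A.

## 2 Extraction and Defenses

We use the framework of [2]. Let $\mathcal F$ be a class of at least two functions from $\mathbf X$ to $\{-1,+1\}$. The server holds $f^*\in\mathcal F$. An arbitrary error function $\mathrm{Err}(\hat f)$ measures the quality of $\hat f$ as a copy of $f^*$.

**Definition 1 (Learner).** A query synthesis learner $\mathcal L$ has query complexity $q=q(\varepsilon,\delta)$ if, for every $f^*\in\mathcal F$, it adaptively requests at most $q$ values of $f^*$ and, with probability at least $1-\delta$, outputs $\hat f\in\mathcal F$ with $\mathrm{Err}(\hat f)\le\varepsilon$.

**Definition 2 (Admissible defense).** Under a defense $D$, each query $x$ is answered with fresh randomness, and the answer differs from $f^*(x)$ with probability $\rho_D(f^*,x)$. The *bias* at $x$ is $\gamma(x)=1-2\rho_D(f^*,x)$. The defense is *admissible* if $\gamma(x)\ge0$ for all $x$. The adversary does not know $\gamma$.

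**Example 1 (Model randomization).** The defense of [1] protects a halfspace $\mathrm{sign}\langle\mu,x\rangle$ by answering with a fresh normal vector drawn from $\mathcal N(\mu,\Sigma)$. It is admissible by the symmetry of the Gaussian. For nonsingular $\Sigma$, the bias tends to zero at the decision boundary, so (1) does not apply.

**Definition 3 (Noise cost).** Let $x_1,x_2,\dots$ be the queries that $\mathcal L$ makes when it receives the true labels. Its *noise cost* is $\mathcal H=\sum_i\gamma(x_i)^{-2}$. This is a random variable if $\mathcal L$ is randomized.

Up to a constant, $\mathcal H$ is the cost of reading each of these labels with constant confidence when its bias is known.

**Definition 4 (Overhead).** $K_{\mathcal F}(q,\delta)$ is the infimum of all $K$ with the following property. For every error function, every $\varepsilon$, every learner with $q(\varepsilon,\delta)\le q$ and every $H\ge1$, there is an adversary that:

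- makes at most $KH$ queries;
- achieves $\mathrm{Err}(\hat f)\le\varepsilon$ with probability at least $1-2\delta$, against every $f^*$ and admissible $D$ for which $\mathcal H\le H$ almost surely.

**Definition 5 (Star number [10]).** A *star* of size $n$ consists of distinct instances $x_1,\dots,x_n$ and functions $f_0,\dots,f_n\in\mathcal F$ such that $f_i(x_j)\ne f_0(x_j)$ exactly when $i=j$. The *star number* $\mathfrak s$ is the supremum of the sizes of stars.

Throughout, $d$ is the VC dimension of $\mathcal F$, so $1\le d\le\mathfrak s\le\infty$.

## 3 The Price of Data-Dependent Randomization

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal L$ have query complexity $q=q(\varepsilon,\delta)\ge3$, where $\delta\le1/2$, and let $H\ge1$. There is an adversary that always makes at most*
$$C\,H\left(\min\{\ln 2\mathfrak s,\;\; d\ln 2d+\ln\ln q,\;\;\ln q\}+\ln\frac1\delta\right)$$
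*queries and, against every $f^*\in\mathcal F$ and every admissible defense, achieves $\mathrm{Err}(\hat f)\le\varepsilon$ with probability at least $1-2\delta-\Pr[\mathcal H>H]$.*

**Remark 1 (Comparison with majority voting).** If all flipping probabilities are at most $\rho<1/2$, then $\mathcal H\le q/(1-2\rho)^2$. Theorem 1 therefore contains (1) up to the absolute constant, and improves its dependence on $q$ for every VC class. An adversary that knows nothing about the noise can use the largest $H$ its budget permits.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $q\ge3$ and $\delta\le1/8$:*

- *(a) $K_{\mathcal F}(q,\delta)\ge c\ln(1/\delta)$;*
- *(b) if $\mathfrak s\ge q$, then $K_{\mathcal F}(q,\delta)\ge c\ln\ln q$;*
- *(c) if $d\ge q$, then $K_{\mathcal F}(q,\delta)\ge c\ln q$.*

Parts (a) and (c) are standard, and part (b) adapts a bandit argument of Chen and Li [3]. Together the two theorems classify all hypothesis classes.

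**Corollary 1 (Trichotomy).** *For $q\ge3$ and $\delta\le1/8$, with constants depending only on $\mathcal F$,*
$$K_{\mathcal F}(q,\delta)=\begin{cases}\Theta(\ln\frac1\delta)&\text{if }\mathfrak s<\infty,\\[2pt] \Theta(\ln\ln q+\ln\frac1\delta)&\text{if }d<\mathfrak s=\infty,\\[2pt] \Theta(\ln q+\ln\frac1\delta)&\text{if }d=\infty.\end{cases}$$

**Example 2 (Common models).** Thresholds on the line have $\mathfrak s=2$ and belong to the first case. Halfspaces in a fixed dimension of at least three belong to the second, because any one point of a finite subset of a circle can be cut off from the others. SVMs with the RBF kernel shatter every finite set and belong to the third.

## 4 The Attacks

### 4.1 Common setup

The adversary first fixes the coins of $\mathcal L$. This turns $\mathcal L$ into a binary decision tree of depth at most $q$, in which each inner node $v$ queries an instance $x_v$. The labels of $f^*$ define the *true path* and the *true leaf*. It suffices to find the true leaf with probability $1-\delta$ whenever $\mathcal H\le H$, which we assume from now on. Set
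$$h=\max\{1,H/q\},\qquad W=2H/h=2\min\{H,q\},\qquad w(v)=\max\Big\{1,\frac1{h\gamma(x_v)^2}\Big\}.$$
We call $w(v)$ the *cost* of $v$. The true path has at most $\min\{H,q\}$ inner nodes, so their total cost is at most $W$. Nodes off the true path may have infinite cost.

An *$(n,\alpha)$-estimate* at $v$ is the average of $\lceil72hn\ln(2/\alpha)\rceil$ fresh answers at $x_v$. Its *weight* is $n$. It is *decisive* if its absolute value is at least $5r_n$, where $r_n=1/(6\sqrt{hn})$.

Every inner node has a counter, initially zero. To *try* $v$, we increment its counter. If the new value is some $n\in\{1,2,4,\dots\}$, we take an $(n,\alpha)$-estimate, with $\alpha$ as specified by the algorithm. If the estimate is decisive with sign $y$, then $v$ receives the *claim* $(x_v,y,n)$, which has label $y$ and weight $n$. The *current path* follows the labels until it reaches a leaf or an unlabeled node.

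### 4.2 Finite star number

A *certificate* of a path is a subset of its claims such that every $f\in\mathcal F$ agreeing with the subset agrees with the whole path. Our first attack keeps retesting a small certificate.

> **Algorithm 1.** Set $M=\min\{\mathfrak s+1,q\}$, $\alpha=\delta/(40M)$ and $T=\lceil8W\rceil$. In each of $T$ rounds:
>
> 1. Record the current path and choose a minimal certificate of it.
> 2. If the path ends at an inner node, try that node.
> 3. Give each claim in the certificate one unit of *exposure*. Whenever the exposure of a claim of weight $n$ reaches a multiple of $Mn$, take an $(n,\alpha)$-estimate. Delete the claim, and with it the label, unless the estimate is decisive with the claimed sign.
>
> Return the leaf recorded in more than $T/2$ rounds, if there is one.

**Proposition 1.** *Algorithm 1 makes $O(H\ln(M/\delta))$ queries and returns the true leaf with probability at least $1-\delta$.*

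### 4.3 Finite VC dimension

When $\mathfrak s=\infty$, small certificates need not exist. Instead, we move claims up through $O(d)$ levels. A claim is promoted only if learning that it is false would allow a constant fraction of the next level to move on. False claims are therefore seldom offered for promotion, on the time scale of the next level, and tests with error $O(1/d)$ are enough.

The procedure takes a starting node $u$ and a number $B\in[1,W]$. Its parameters are
$$\ell=8d,\quad T=\lceil100B\rceil,\quad\Lambda=\lceil\log_2 2T\rceil,\quad M=\ell\Lambda^2,\quad\eta=\frac1{1000\ell},\quad\alpha=\frac\eta{\Lambda^2},\quad\beta=\frac1{200T}.$$

**Node states.** A node is *fresh* until it receives a claim, which happens at most once. It may then be *rejected*, losing its label. A claimed or rejected node may be *certified*, gaining a permanent label. Rejection and certification both remove the claim. Let $V$ be the set of functions in $\mathcal F$ that agree with all certified labels, and let $V_{x,y}=\{f\in V:f(x)=y\}$.

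**Audits.** To *audit* a claim $(x,y,n)$, take an $(n,\eta)$-estimate $z$. The claim passes if $yz\ge r_n$. Otherwise take an $(n,\alpha)$-estimate $z'$. The claim passes if $yz'\ge3r_n$, and is rejected if not.

**Levels.** Each claim lies in one of the levels $1,\dots,\ell+1$. A level $k\le\ell$ divides its claims into a *core*, a *reserve* and *arrivals*. It also has a deadline, initially $1$, and a finitely supported distribution $\nu_k$ on $\mathbf X$, initially an arbitrary point mass. With independent $x_j\sim\nu_j$, define
$$\Psi_k(V)=\mathbb E\,\big|\{(f(x_k),\dots,f(x_\ell)):f\in V\}\big|,\qquad\Psi_{\ell+1}(V)=\mathbb 1[V\neq\emptyset],\qquad\theta_k=(3/2)^{\ell+1-k}.$$
Level $k\le \ell$ is *ripe* if $\Psi_k(V)<\theta_k$. A pair $(x,y)$ is *$k$-critical* if $\Psi_{k+1}(V_{x,y})<\theta_{k+1}$. Level 1 is always ripe (Lemma 2).

> **Algorithm 2.** The current path starts at $u$. In round $t=1,\dots,T$:
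>
> 1. **Advance.** Let $v$ be the end of the current path. If $v$ is a fresh inner node, try it; a resulting claim becomes an arrival of level 1. If $v$ is rejected, increment a second counter at $v$, initially zero. When this counter equals $\Lambda n$ with $n\in\{1,2,4,\dots\}$, take an $(n,\beta)$-estimate, and certify its sign if it is decisive.
> 2. **Resolve.** Let $k$ be the highest ripe level. If its core contains a claim $(x,y,n)$ with $(x,y)$ $k$-critical, take an $(n,\beta)$-estimate $z$ for one such claim. Certify $y$ if $yz\ge r_n$, and reject the claim otherwise. Repeat, recomputing $k$, until there is no such claim.
> 3. **Promote.** Audit every claim $(x,y,n)$ in the core of level $k$ with $(x,-y)$ $k$-critical. Those that pass become arrivals of level $k+1$.
> 4. **Restart levels $1,\dots,k$.** Gather all their claims at level $k$. Those whose weight occurs at least $\Lambda$ times among the gathered claims form its core, and the others form its reserve. If the core is nonempty, let $\nu_k$ be the law of the instance of a core claim drawn in proportion to its weight.
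> 5. **Sweep.** For each level $j\le\ell$ that was just restarted or has deadline $t$, let $a$ be one plus the total weight of its core and arrivals. Audit these claims and set the deadline to $t+a$. We call $a$ the *value* of this sweep.
> 6. **Watch the reserves.** Give each reserve claim one unit of exposure. Audit a claim of weight $n$ whenever its exposure reaches a multiple of $Mn$.
>
> Return the path that was current at the start of a uniformly random round.

For $u$ on the true path, list the inner nodes of that path from $u$ onward. Let $\Pi(u,B)$ be the longest initial segment of this list with total cost at most $B$. A path *passes* $\Pi(u,B)$ if it traverses all these nodes with their true labels.

**Proposition 2.** *With a suitable cutoff at $O(hB(d\ln2d+\ln\ln q))$ queries, Algorithm 2 returns a path that passes $\Pi(u,B)$ with probability at least $3/4$.*

Appendix A.3 derives Theorem 1 by applying this procedure to successive segments and verifying each one.

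## 5 Discussion

### 5.1 Dropping admissibility

The noise cost concerns only the true path, whereas admissibility constrains every instance. This constraint cannot be removed. Consider a bisection learner that must locate a threshold among $2^q$ positions. At every instance of depth $i$ in its tree, let the server return the $i$-th label of the *true* path, flipped with probability $1/4$. Elsewhere, let it toss a fair coin.

Then $\mathcal H=4q$, but the adversary must recover $q$ unrelated bits from noisy copies. By the proof of Theorem 2(c), this takes $\Omega(q\ln q)$ queries, although $\mathfrak s=2$.

### 5.2 Limitations

(1) The overhead is a worst case over learners, error functions and defenses. A particular task, or uniform noise, may allow a smaller one. (2) We do not show that the term $d\ln2d$ is optimal. The VC bound improves on $\ln q$ only once $\ln q$ exceeds a constant multiple of that term. (3) We count queries only. The attacks rewind the learner and solve consistency problems for $\mathcal F$, which may be computationally expensive. (4) Labels are binary and answers are independent, so servers that cache their answers are not covered.

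## 6 Related Work

*1. Reductions by repetition.* Repeating queries to remove noise goes back at least to Sakakibara [13]. Kääriäinen [11] applied adaptive repetition to arbitrary active learners under bounded noise, and [2] brought repetition to model extraction. Specialized algorithms avoid the logarithmic loss for particular tasks, such as binary search [12] and learning halfspaces under constant noise [4].

*2. Noisy decision trees.* Under uniform noise, Feige, Raghavan, Peleg and Upfal [6] showed that the logarithmic loss is avoidable for search and OR, and necessary for parity. Algorithm 1 builds on their idea of checking the current position and backtracking. Gu, Li and Xu [8] give general lower bounds in this model.

*3. Unknown biases.* Farrell [5] found an iterated logarithm in testing the sign of an unknown mean. Chen and Li [3] proved upper and lower bounds with a factor $\ln\ln n$ for finding the best of $n$ arms; see [16] for a recent instance-wise refinement. Our proof of Theorem 2(b) follows their plan of reducing to a single arm and separating stopping times by scale. We carry it out for a fixed budget and a known bound $H$.

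*4. Combinatorial tools.* The star number and its relation to small teaching sets are due to Hanneke and Yang [10], and Lemma 1 is a version of that relation. The quantities $\Psi_k$ are inspired by the shattering probabilities of Hanneke [9] and of Goel, Hanneke, Moran and Shetty [7]. Those works sample from one data distribution. Here each level has its own changing distribution, built from the claims awaiting verification.

## 7 Conclusions

Every active learner yields an attack on every admissible defense under which its noise cost is finite. The worst-case overhead over that cost is constant, doubly logarithmic or logarithmic in the number of queries. The star number and the VC dimension decide which case holds. In particular, the logarithmic factor paid by majority voting is asymptotically necessary only for classes of infinite VC dimension.

## References

1. I. Alabdulmohsin, X. Gao, X. Zhang. Adding robustness to support vector machines against adversarial reverse engineering. *CIKM*, 2014.
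2. V. Chandrasekaran, K. Chaudhuri, I. Giacomelli, S. Jha, S. Yan. Exploring connections between active learning and model extraction. arXiv:1811.02054.
3. L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.
4. L. Chen, S. H. Hassani, A. Karbasi. Near-optimal active learning of halfspaces via query synthesis in the noisy setting. *AAAI*, 2017.
5. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
6. U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
7. S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119.
8. Y. Gu, X. Li, Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448.
9. S. Hanneke. Activized learning: transforming passive to active with improved label complexity. *JMLR*, 2012.
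10. S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
11. M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
12. R. Karp, R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.
13. Y. Sakakibara. On learning from queries and counterexamples in the presence of noise. *Inform. Process. Lett.*, 1991.
14. N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.
15. F. Tramèr, F. Zhang, A. Juels, M. Reiter, T. Ristenpart. Stealing machine learning models via prediction APIs. *USENIX Security*, 2016.
16. J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

## A Appendix: Proofs

**Notation.** Let $\mu(x)=\gamma(x)f^*(x)$ be the mean answer at $x$. An estimate of weight $n$ is *accurate* if it differs from $\mu(x)$ by less than $r_n$. A claim $(x,y,n)$ is *false* if $y\ne f^*(x)$, in which case admissibility gives $y\mu(x)\le0$. It is *sound* if $y\mu(x)>4r_n$.

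**Fact 1.** By Hoeffding's inequality, an $(n,\alpha)$-estimate is inaccurate with probability at most $\alpha$, conditionally on the past. Hence, among adaptively chosen $(\cdot,\alpha)$-estimates of total weight at most $A$, the inaccurate ones have expected total weight at most $\alpha A$.

**Fact 2.** An accurate decisive estimate with sign $y$ satisfies $y\mu(x)>4r_n$, so $y=f^*(x)$. An accurate estimate at $v$ of weight $n\ge w(v)$ is decisive, since then $\gamma(x_v)\ge6r_n$.

**Fact 3.** The estimates taken in $T$ tries have total weight at most $2T$, by summing a geometric series at each node. By Facts 1 and 2, the unsound claims, which include the false ones, have expected total weight at most $2\alpha T$.

### A.1 Proof of Proposition 1

**Lemma 1.** *A minimal certificate has at most $\min\{\mathfrak s+1,q\}$ claims.*

*Proof.* The bound $q$ is clear. By minimality, for each claim $z$ of the certificate, some $f_z\in\mathcal F$ disagrees with $z$ and agrees with the rest of the certificate. Fix one claim $z_0$. The instances of the other claims form a star, with $f_{z_0}$ in the role of $f_0$. ∎

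*Proof of Proposition 1.* By Lemma 1, the total exposure is at most $MT$, so the estimates of step 3 have total weight at most $T$. All estimates together have weight at most $3T$, which gives the query bound.

Let $Z_v$ be the total weight of the inaccurate estimates at $v$, and let $Z=\sum_vZ_v$. Then $\mathbb EZ\le3\alpha T$. The final counter $c_v$ satisfies
$$c_v\le2w(v)+2Z_v.\tag2$$
To see this, suppose $c_v\ge2$ and let $n$ be the largest power of two below $c_v$, so that $c_v\le 2n$. The node was tried again after its counter reached $n$. Thus the estimate of weight $n$ was indecisive, or the resulting claim was deleted. By Fact 2, either $n<w(v)$ or $n\le Z_v$.

By (2), the recorded path ends at an inner node of the true path in at most $2W+2Z\le T/4+2Z$ rounds.

Let $R$ count the rounds in which the recorded path contains a false claim. In each such round the certificate contains a false claim too, so $R$ is at most the total exposure of false claims. A false claim survives each retest with probability at most $\alpha\le1/2$. If its weight is $n$, its expected exposure is therefore at most $2Mn$. Fact 3 gives $\mathbb ER\le4M\alpha T$.

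By Markov's inequality,
$$\Pr[2Z+R\ge T/4]\le4(6+4M)\alpha\le\delta.$$
Outside this event, more than $T/2$ rounds record the true leaf. ∎

### A.2 Proof of Proposition 2

At most $2T$ estimates use the parameter $\beta$: one per round in step 1, and one per claim in step 2. They are all accurate with probability at least $0.99$.

For the analysis, we stop the run at the first inaccurate $\beta$-estimate, without acting on it or counting its queries. All counts below refer to this stopped run. In it, certified labels are true, $f^*\in V$, and step 2 never rejects a sound claim.

Each node has at most one claim, whose weight equals its first counter. Hence all claims together have weight at most $T$, and at most $\Lambda$ different weights occur.

**Lemma 2 (Ripeness).** *Level 1 is always ripe. If level $k$ is ripe, the instances that have a $k$-critical label have $\nu_k$-measure at least $1/4$.*

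*Proof.* By Sauer's lemma [14], $\mathcal F$ realizes at most $(e\ell/d)^d$ patterns on $\ell\ge d$ points. Thus $\Psi_1(V)\le(8e)^d<(3/2)^{8d}=\theta_1$. Splitting patterns by their first coordinate gives
$$\Psi_k(V)=\mathbb E_{x\sim\nu_k}\big[\Psi_{k+1}(V_{x,+1})+\Psi_{k+1}(V_{x,-1})\big].$$
If the instances with no critical label have measure $p$, the right side is at least $2p\,\theta_{k+1}$. Ripeness then forces $p<3/4$. ∎

**Lemma 3 (Audits).** *Conditionally on the past:*

- *(a) a false claim passes an audit with probability at most $2\eta$;*
- *(b) a sound claim is rejected with probability at most $\alpha$;*
- *(c) for any claim, the probability that the second estimate is taken and the claim then passes is at most $\eta$.*

*Proof.* A false claim passes only if one of the two estimates is inaccurate. A sound claim is rejected only if the second is inaccurate. For (c), if $y\mu(x)\ge2r_n$, an accurate first estimate ends the audit. If $y\mu(x)<2r_n$, an accurate second estimate rejects the claim. ∎

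An *epoch* of a level is one of the periods into which its restarts divide the run. We regard the initialization as a sweep of value $1$ in round $0$.

**Lemma 4 (Amortization).** *For each level $j\le\ell$, the weights of its core at the beginnings of its epochs sum to at most $5T$, and the values of its sweeps sum to at most $9T$. All audits together have weight at most $11\ell T$.*

*Proof.* Consider a completed epoch whose initial core has weight $g>0$. During the epoch, the core gains no claims and $\nu_j$ is unchanged.

If the closing restart has $k>j$, all claims leave level $j$. If it has $k=j$, Lemma 2 shows that initial core claims of total weight at least $g/4$ sit at instances with a $j$-critical label. Each of these has already been removed, or leaves in step 2 or 3. Claims never move down, so completed epochs satisfy $\sum g\le4T$. The last epoch adds at most $T$.

If a sweep is followed by another in the same epoch, its value is the number of rounds between them. These values sum to at most $T$. The last sweep of an epoch has value at most $1+g$ plus the weight that arrived during the epoch. There are at most $T+1$ epochs, and each claim arrives at level $j$ at most once. All values therefore sum to at most $T+(T+1)+5T+T\le9T$.

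Step 3 audits each claim at most once per level. The reserves hold at most $\ell\Lambda^2=M$ claims at any time, so the audits of step 6 have total weight at most $T$. The overall audit weight is at most $9\ell T+\ell T+T\le11\ell T$. ∎

**Lemma 5 (Queries).** *The expected number of queries is $O(hT(\ell\ln\ell+\ln\Lambda))$.*

*Proof.* Tries use $O(hT\ln(1/\alpha))$ queries. An $(n,\beta)$-estimate uses $O(h\Lambda n)$ queries, and the sum of $\Lambda n$ over those of step 1 is at most $2T$.

A certification in step 2 cannot occur at level $\ell$, since it would empty $V$. At a level $k<\ell$, it makes level $k+1$ ripe. Step 2 then leaves level $k$, which is restarted in the same round. So there is at most one such certification per epoch of level $k$. By the definition of the core, its value of $\Lambda n$ is at most the initial core weight of that epoch. By Lemma 4, these certifications use $O(h\ell T)$ queries in all.

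Rejections in step 2 concern unsound claims. By Fact 3, they use $O(h\Lambda\alpha T)$ queries in expectation.

The first estimates of the audits use $O(h\ell T\ln(1/\eta))$ queries. Second estimates that end in rejection have total weight at most $T$, since no claim is rejected twice. The other second estimates have expected weight at most $11\eta\ell T\le T$, by Lemmas 3(c) and 4. Second estimates thus use $O(hT\ln(1/\alpha))$ queries in expectation. Adding these bounds proves the lemma. ∎

Write $\Pi=\Pi(u,B)$. A *fault* is a false claim at a node of $\Pi$.

**Lemma 6 (Faults).** *The expected number of rounds that begin with a fault is at most $0.06\,T$.*

*Proof.* We first observe:

> $(*)$ After a fault is created at $v$, no claim is created on $\Pi$ until $v$ is certified.

Indeed, $v$ and the nodes of $\Pi$ above it are no longer fresh, and those below it cannot be reached until $v$ bears its true label. In particular, at most one fault exists at any time.

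No fault reaches level $\ell+1$. Promoting $(x,y,n)$ to that level requires $V_{x,-y}=\emptyset$, and $f^*\in V$. Every core claim was audited in the latest sweep of its level. Level 1 is restarted in every round, so it has no arrivals when a round begins. At the start of a round, a fault is therefore in one of three positions.

*(i) In a reserve.* By Lemma 3(a), a false claim of weight $n$ has expected exposure at most $2Mn$. By Fact 3, this position accounts for at most $4M\alpha T=0.004\,T$ rounds in expectation.

*(ii) In the core or arrivals of a level $j$, having passed the latest sweep of that level.* A sweep of value $a$ audits at most one fault, which passes with probability at most $2\eta$. The next sweep comes within $a$ rounds, and $a$ is fixed before the audit. By Lemma 4, this position accounts for at most $18\eta T$ rounds per level in expectation.

*(iii) In the arrivals of a level $j\in\{2,\dots,\ell\}$, having arrived after its latest sweep.* Call an audit of a fault in step 3 at level $j-1$ a *trial*. Assign to it the value $a$ of the latest sweep of level $j$. A fault that passes the trial stays in position (iii) at level $j$ for at most $a$ rounds. Given the past, which determines $a$, it passes with probability at most $2\eta$ and fails with probability at least $1/2$. Hence
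$$\mathbb E\sum_{\text{passed trials}}a\;\le\;4\eta\;\mathbb E\sum_{\text{failed trials}}a.\tag3$$

We show that level $j$ is swept between any two failed trials. Suppose the fault $(x,y,n)$ fails a trial. At that moment $\Psi_j(V_{x,-y})<\theta_j$. By $(*)$, before another fault is created, its node is certified with label $-y$, in step 1 of some later round $t'$.

If level $j$ was restarted in the meantime, it was also swept. Otherwise $\nu_j,\dots,\nu_\ell$ are unchanged, and the new $V$ is contained in the earlier $V_{x,-y}$. Level $j$ is then ripe in round $t'$, so it is restarted and swept in that round.

Distinct failed trials thus take their values from distinct sweeps. By Lemma 4, the right side of (3) is at most $36\eta T$.

The three positions account for at most $0.004\,T+54\eta\ell T\le0.06\,T$ rounds in expectation. ∎

**Lemma 7 (Progress).** *The expected number of rounds that begin with the current path ending at a node of $\Pi$ is at most $0.03\,T$.*

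*Proof.* Each such round increments a counter on $\Pi$. The argument for (2) applies to the first counters, with $Z_v$ counting only estimates taken in tries. Their expected sum is thus at most $2B+4\alpha T$.

By Fact 2, the second counter of a rejected node $v$ is at most $2\Lambda w(v)$. We bound the total cost of the rejected nodes of $\Pi$ in two parts.

A given node receives an unsound claim with probability at most $\Lambda\alpha$. Such nodes contribute at most $\Lambda\alpha B$ in expectation.

A sound claim of weight $n$ at $v$ has $\gamma(x_v)>4r_n$, so $w(v)\le3n$. It can be rejected only in an audit. By Lemmas 3(b) and 4, these nodes contribute at most $33\alpha\ell T$ in expectation.

Since $B\le T/100$ and $\Lambda,\ell\ge8$, the total is at most
$$2B+4\alpha T+2\Lambda(\Lambda\alpha B+33\alpha\ell T)\le0.03\,T.\qquad∎$$

*Proof of Proposition 2.* A current path that does not pass $\Pi$ either ends at a node of $\Pi$ or contains a fault. Set the cutoff at ten times the bound of Lemma 5. Since $B\le2q$, this is $O(hB(d\ln2d+\ln\ln q))$.

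The failure probability is at most $0.01$ for an inaccurate $\beta$-estimate, plus $0.1$ for reaching the cutoff, plus $0.09$ for choosing a round counted in Lemma 6 or 7. The sum is less than $1/4$. ∎

### A.3 Proof of Theorem 1

As noted in Section 4.1, it suffices to find the true leaf with probability $1-\delta$ when $\mathcal H\le H$. A union bound with the learner's own failure and the event $\mathcal H>H$ then gives the stated confidence. Proposition 1 supplies the terms $\ln2\mathfrak s$ and $\ln q$. For the remaining term, set
$$m=\min\{\lceil\ln(2/\delta)\rceil,\lfloor W\rfloor\},\quad B=W/m,\quad J=\lceil\log_2 36W\rceil,\quad\zeta=\frac\delta{24mJ}.$$
Start with $u$ at the root and run $6m$ phases, stopping early if $u$ becomes a leaf. Each phase has three steps.

1. Run Algorithm 2 afresh from $u$, obtaining a path $P$.
2. Walk along $P$. At each node take $(n,\zeta)$-estimates for $n=1,2,4,\dots$ until one is decisive with the sign prescribed by $P$, and then move $u$ to that child. Stop at the end of $P$, or before the total weight used in this step exceeds $18B$.
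3. If $u$ is an inner node, take $(n,\zeta)$-estimates for $n=1,2,4,\dots$ until one is decisive, and move $u$ according to its sign. Abort before the weight used by step 3, summed over all phases, exceeds $4W$.

*Queries.* Step 1 uses $O(hW(d\ln2d+\ln\ln q))$ queries in total. Steps 2 and 3 use $O(hW\ln(1/\zeta))$. Since $hW=2H$ and $\ln(1/\zeta)=O(\ln\ln q+\ln(1/\delta))$, this is the required bound.

*Staying on the true path.* Each sequence of estimates at one node has at most $J$ terms. Consider the estimates of step 3, together with those of step 2 at the first falsely labeled node of $P$. With probability at least $1-12mJ\zeta=1-\delta/2$, all of them are accurate in all phases. In that event $u$ stays on the true path, by Fact 2. Step 3 then spends weight at most $4w(v)$ at each of a set of distinct nodes $v$ of the true path, so it does not abort.

*Reaching the leaf.* If $m=\lfloor W\rfloor$, the leaf is reached on the event above, because every phase passes at least one node. Otherwise, consider a phase that starts on the true path. With probability at least $3/4$, the path $P$ passes $\Pi(u,B)$. By Facts 1 and 2, confirming a true label at $v$ takes expected weight at most
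$$4w(v)+2w(v)\sum_{i\ge1}(2\zeta)^i\le6w(v).$$
By Markov's inequality, step 2 then gets through $\Pi(u,B)$ with probability at least $2/3$.

So, conditionally on the past, each such phase gets through $\Pi(u,B)$ with probability at least $1/2$. Together with step 3, it then reaches the leaf or passes nodes of total cost greater than $B$. Since $mB=W$, it is enough that this happens $m$ times. By Hoeffding's inequality,
$$\Pr[\mathrm{Bin}(6m,\tfrac12)<m]\le e^{-4m/3}\le\delta/2.$$
The total failure probability is at most $\delta$. ∎

### A.4 Proof of Theorem 2

In each part we choose at most $q$ instances. The error is the fraction of them on which $\hat f\ne f^*$, and $\varepsilon=1/(2q)$. The learner queries all of them and outputs a consistent function, so it always succeeds. On all other instances, the defense answers with a fair coin. Suppose an adversary as in Definition 4 makes at most $N$ queries.

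**(a)** Choose one instance on which two functions of $\mathcal F$ differ. Flip its label with probability $1/4$ and take $H=4$. The probabilities of any transcript under the two targets are within a factor $3^N$. Hence $2\delta\ge3^{-N}(1-2\delta)$, and $N=\Omega(\ln(1/\delta))$.

**(c)** Choose $q$ shattered instances, flip their labels with probability $1/4$, and take $H=4q$. Draw the label pattern uniformly. Given the transcript, the labels are independent. If instance $i$ was queried $n_i$ times, each of its two labels has posterior probability at least $3^{-n_i}/2$.

If $N\le(q/4)\log_3q$, at least $q/2$ instances have $n_i\le\frac12\log_3q$. The success probability is then at most
$$\Big(1-\frac1{2\sqrt q}\Big)^{q/2}\le e^{-\sqrt q/4}<\frac34,$$
a contradiction.

**(b)** Choose a star $x_1,\dots,x_q$, $f_0,\dots,f_q$. Multiplying the answers by $f_0$, we may assume that $f_0=+1$ on the star. Let $m=\lfloor\sqrt{\ln q}\rfloor$. By part (a), we may assume that $q$ is large enough for $m>1024$ and $m^{2m}\le q/16$. For $j=1,\dots,m$, set
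$$\gamma_j=m^{-j},\qquad S=\sum_{i=1}^m\gamma_i^2\le1,\qquad\pi_j=\gamma_j^2/S.$$
Let $H=4qm/S$ and $\lambda=(\ln m)/6144$. Suppose for contradiction that $N\le\lambda H$.

*The experiments.* Draw $I$ uniformly from $\{1,\dots,q\}$. Independently for each $i\ne I$, give $x_i$ mean answer $\gamma_j$ with probability $\pi_j$. Write $P_j$ for the law of the experiment when $x_I$ has mean $\gamma_j$, and $P_*$ for its law when $x_I$ has mean $-\gamma_m$. Let $\tau$ be the number of queries to $x_I$. Let $G$ be the event that the output agrees with $f_I$ on the whole star.

Under $P_*$, the server runs an admissible defense of $f_I$. The instances other than $x_I$ contribute at most $qm/S$ to $\mathcal H$ in expectation, and $x_I$ contributes $m^{2m}\le qm/S$. By Markov's inequality, $\mathcal H\le H$ with probability at least $2/3$. Therefore $P_*(G)\ge\frac23\cdot\frac34=\frac12$.

Under the mixture $\sum_j\pi_jP_j$, the transcript is independent of $I$. Hence
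$$\sum_j\pi_jP_j(G)\le\frac1q,\qquad\sum_j\pi_j\,\mathbb E_j\tau\le\frac Nq.$$
The first inequality gives $P_j(G)\le m^{2m}/q\le1/16$ for every $j$. The second gives $\sum_j\gamma_j^2\,\mathbb E_j\tau\le4\lambda m$. So at least $m/2$ indices satisfy $\mathbb E_j\tau\le8\lambda\gamma_j^{-2}$. For each such index, define
$$E_j=G^c\cap\Big\{\tfrac1{200}\gamma_j^{-2}<\tau\le128\lambda\gamma_j^{-2}\Big\}.$$
These events are pairwise disjoint, because $128\lambda\le m^2/200$.

*Change of measure.* The Kullback–Leibler divergence of one answer at $x_I$ under $P_j$ from one under $P_*$ is at most the $\chi^2$-divergence, which is
$$\frac{(\gamma_j+\gamma_m)^2}{1-\gamma_m^2}\le6\gamma_j^2.$$
The event $G^c\cap\{\tau\le t\}$ depends only on the first $\lfloor t\rfloor$ answers at $x_I$ and on independent randomness that has the same law in both experiments. Pinsker's inequality therefore gives
$$P_j\big(G^c\cap\{\tau\le\gamma_j^{-2}/200\}\big)\le\frac12+\sqrt{\frac3{200}}\le\frac58.$$
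Markov's inequality gives $P_j(\tau>128\lambda\gamma_j^{-2})\le1/16$. Consequently $P_j(E_j)\ge1-\frac58-\frac1{16}-\frac1{16}=\frac14$.

The event $E_j$ involves at most $128\lambda\gamma_j^{-2}$ answers at $x_I$. By the data processing inequality,
$$P_j(E_j)\ln\frac1{P_*(E_j)}-\ln2\le768\lambda,$$
so $P_*(E_j)\ge e^{-3072\lambda}/16=1/(16\sqrt m)$.

Summing over at least $m/2$ disjoint events gives $1\ge\sqrt m/32>1$, a contradiction. Hence $N>\lambda H=\Omega(H\ln\ln q)$. ∎
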